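# Dimension-Free Oracle Complexity of Lipschitz Equilibrium Problems That Are Nonmonotone in Finitely Many Unknown Directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yao, Shahzad and Yao asked how pseudomonotonicity can be removed from their projected subgradient algorithm. We study this question for Lipschitz bifunctions, convex in the second variable, on a bounded closed convex subset of a Hilbert space. Suppose that pseudomonotonicity fails by at most a quadratic form of rank $d$ with a given norm bound. We construct an algorithm that is told neither the form nor $d$, and that finds an $\varepsilon$-solution with $O(1/\varepsilon)^{d+7}$ calls to the bifunction, in any dimension. No Minty solution is required. For fixed $d\ge2$, deterministic methods need order $\varepsilon^{-(d-1)}$ calls even when the form is known. For Lipschitz variational inequalities that are monotone along an unknown subspace of codimension $d$, the optimal deterministic exponent is $2d+O(1)$. These bounds count calls, not running time. Convergence of the iterates, in contrast, is lost at $d=1$: in infinite dimensions, no deterministic method converges weakly to a solution of every such problem.

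**Keywords:** equilibrium problem; nonmonotone; Minty condition; pseudocontractive operators; subgradient; oracle complexity

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:C\times C\to\mathbb R$ vanish on the diagonal and be convex in its second variable. The equilibrium problem [1] asks for $x\in C$ with
$$f(x,y)\ge0,\quad\forall y\in C. \tag{1}$$
We write $EP(f,C)$ for its solution set, and call $x\in C$ an *$\varepsilon$-solution* if $f(x,y)\ge-\varepsilon$ for all $y\in C$. The bifunction is *pseudomonotone* if
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le0,\quad\forall x,y\in C. \tag{2}$$
An operator $S:C\to C$ is *pseudocontractive* if $I-S$ is monotone.

Yao, Shahzad and Yao [2] gave an algorithm for finding a point of $EP(f,C)\cap\operatorname{Fix}(S)$, where $f$ is pseudomonotone and jointly weakly continuous and $S$ is Lipschitz and pseudocontractive. An iteration solves one convex program, moves part of the way towards its solution, and takes a subgradient there. The subgradient separates the iterate from the solutions. Their paper closes by asking how to pass to nonmonotone $f$.

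The usual approach replaces Equation (2) by the existence of a *Minty point*, that is, a point $q\in C$ with $f(z,q)\le0$ for all $z\in C$. Under this condition there are convergence theorems [3–6], dimension-free rates [7] and, for variational inequalities in $\mathbb R^n$, a polynomial-time algorithm [8]. The weak Minty condition [9] allows a small error, but it still uses one point for the whole domain. With no such structure, the problem contains Brouwer's fixed point problem, whose cost is exponential in the dimension [10,11].

Between these extremes lie problems that are nonmonotone in only a few directions. We express this by
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le\lambda\|K(x-y)\|^2,\quad\forall x,y\in C, \tag{3}$$
where $\lambda\ge1$ and $K$ is a linear operator with $\|K\|\le1$. For $K=0$ this is Equation (2). For $K$ of rank $d$ it includes every Lipschitz variational inequality in $\mathbb R^d$, so a Minty point need not exist.

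Low-dimensional structure of this kind has been exploited for bimatrix games of fixed rank [12] and for aggregative games [13]. There the structure is part of the input, and one searches a grid in $\mathbb R^d$. If $f$ is available only through evaluations, we do not know where to put the grid. The values of $f$ need not determine $K$, and a net of all candidates has size exponential in $\dim H$.

Our aim is to show that the directions need not be known. For bounded $C$ and Lipschitz data, we prove the following.

(i) Suppose that $C$ is covered by polyhedra which, slightly enlarged, each have their own approximate Minty point in $\operatorname{Fix}(S)$. A single algorithm, which is not told the cover, finds an approximate common solution. Its number of iterations is nearly linear in the size of the cover (Theorem 1).

(ii) Under Equation (3) with $\operatorname{rank}K\le d$, this algorithm finds an $\varepsilon$-solution in $O(\lambda/\varepsilon)^{d+7}$ iterations (Theorem 2). For $d\ge2$, no deterministic method has an exponent below $d-1$, even if it knows $K$ (Theorem 3). For variational inequalities that are only monotone along a subspace of codimension $d$, the exponent is $2d+O(1)$ (Theorem 5).

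(iii) The convergence conclusion of [2] cannot be kept. In infinite dimensions, every deterministic method fails to converge weakly to a solution on some affine, jointly weak continuous problem with $\operatorname{rank}K=1$ (Theorem 4).

The bounds count accesses to $f$ and $S$, as in the work of Chen, Li and Yannakakis on contractions [14]. The auxiliary computation is very large, and we make no claim about running time.

The algorithm combines the separation step of [2,15] with three devices from online learning:

- experts that are active only part of the time [16,17];
- a fixed point that balances the experts' proposals [17–19];
- experts that guess when a linear predictor errs [20].

Kakade and Foster [21] and Foster and Hart [22] used related calibration arguments to reach Nash equilibria, with bounds that depend on the full dimension. What is new here is the use of local Minty points, which lets us localize only in the nonmonotone directions without identifying them.

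Section 2 fixes the notation. Section 3 contains the algorithm, its analysis and the negative results. Section 4 treats variational inequalities and equilibria over fixed point sets, and Section 5 lists open questions.

## 2. Notations and Lemmas

We use the following notation.

- $P_C$ is the metric projection onto $C$.
- $G(x)=-\inf_{y\in C}f(x,y)$ is the *gap*. Thus $x$ is an $\varepsilon$-solution exactly when $G(x)\le\varepsilon$.
- $\partial_2f(z,x)=\{g\in H: f(z,y)\ge f(z,x)+\langle g,y-x\rangle,\ \forall y\in C\}$.
- $c$ denotes absolute positive constants, and $c_d$ denotes positive constants depending only on $d$.

A *call* at $x$ returns the function $f(x,\cdot)$. For a variational inequality, where $f(x,y)=\langle Ax,y-x\rangle$, it returns $Ax$. A *method* is any deterministic procedure that knows $C$ and learns about $f$ only through calls.

**Lemma 1** ([23]). *Let $Z$ be a nonempty polytope. Let $f:Z\times Z\to\mathbb R$ be continuous, zero on the diagonal and convex in its second variable. Then some $q\in Z$ satisfies $f(q,z)\ge0$ for all $z\in Z$.*

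**Lemma 2.** *Let $C$ be bounded, and let $\varphi:C\to\mathbb R$ be convex and $1$-Lipschitz. Then $\varphi$ attains its minimum and has a subgradient of norm at most $1$ at every point of $C$.*

**Proof.** The first claim follows from weak compactness. For the second, take a subgradient of the convex $1$-Lipschitz extension $x\mapsto\inf_{u\in C}\{\varphi(u)+\|x-u\|\}$. $\square$

**Lemma 3** ([11]; see also [10]). *For each $d\ge2$ there are $L_d,c_d>0$ such that the following holds for all sufficiently small $\alpha>0$. Suppose that a deterministic algorithm uses evaluations to find $t$ with $\|t-\Phi(t)\|\le\alpha$, for every $L_d$-Lipschitz map $\Phi:[0,1]^d\to[0,1]^d$. Then it makes at least $c_d\alpha^{-(d-1)}$ evaluations on some such map.*

**Lemma 4.** *If $a\ge4$ and $0\le T\le a\ln(T+2)$, then $T\le2a\ln a$.*

**Proof.** Concavity gives $\ln(T+2)\le\ln(2a)+\frac{T+2}{2a}-1$. Hence $T\le2a\ln a+2-2a(1-\ln2)\le2a\ln a$. $\square$

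## 3. Main Results

We begin with the standing assumptions. The numerical normalizations in them are obtained by translation and scaling.

**Assumptions:**

- (A1): $C$ is closed and convex, $0\in C$ and $\operatorname{diam}C\le1$;
- (A2): for each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and $1$-Lipschitz;
- (A3): $S:C\to C$ is $L$-Lipschitz and pseudocontractive;
- (C1): $0<\varepsilon\le1$ and $0<\tau\le1/(2+2L)$;
- (C2): $|f(x,y)-f(z,y)|\le\varepsilon/2$ whenever $x,y,z\in C$ and $\|x-z\|\le\tau$.

No monotonicity is imposed on $f$. To solve Equation (1) alone, take $S=I$. Put
$$\gamma=\tau\varepsilon/4,\qquad\eta=\gamma/3.$$

**Definition 1.** Let $n\ge1$ and $0\le m\le n$ be integers. A *cell of type $(m,n)$* is a set
$$U=\{x\in C:\ell_j(x)\le0,\ 1\le j\le m\},$$
where $\ell_j(x)=\langle a_j,x\rangle+b_j$ with $\|a_j\|\le1$ and $|b_j|\le1$. Its *size* is $n+mn^2$, and its *enlargement* is
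$$U^+=\{x\in C:\ell_j(x)<1/n,\ 1\le j\le m\}.$$
We call $U$ a *Minty cell* if there is $q\in\operatorname{Fix}(S)$ such that
$$f(z,q)\le\gamma\quad\text{whenever } x\in U^+,\ G(x)>\varepsilon,\ z\in C,\ \|z-x\|\le\tau. \tag{4}$$

The point $q$ need not lie in $U$, and it need not solve Equation (1).

The algorithm maintains a finite population of *agents*. An agent $e$ of *order* $n$ has a weight $w_e>0$, a point $p_e\in C$ and $n$ continuous affine functions $h_1,\dots,h_n$. Its *activity* at $x$ is
$$\chi_e(x)=\min\Big\{1,\ \max\big\{0,\ 2-3n\max_jh_j(x)\big\}\Big\}.$$
Informally, the affine functions are a guess at a cell, and $p_e$ is a guess at its point $q$.

---

**Algorithm 1:** Start with no agents and $k=1$.

**Step 1.** Add an agent of order $k$ with weight $\frac1{k(k+1)}$, point $0$ and all affine functions zero. Find $x^k$ in the convex hull of the points $p_e$ such that $\|b^k(x^k)\|\le k^{-2}$, where
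$$b^k(x)=\sum_ew_e\chi_e(x)(x-p_e).$$

**Step 2.** Compute $y^k\in\arg\min_{y\in C}f(x^k,y)$.

- (a) If $f(x^k,y^k)<-\varepsilon$, put $z^k=(1-\tau)x^k+\tau y^k$ and take $g^k\in\partial_2f(z^k,x^k)$ with $\|g^k\|\le1$.
- (b) Otherwise, if $\|x^k-Sx^k\|^2>\varepsilon$, put $z^k=(1-\tau)x^k+\tau Sx^k$ and $g^k=z^k-Sz^k$.
- (c) Otherwise, stop and return $x^k$.

**Step 3.** For every agent, make the simultaneous replacements
$$w_e\leftarrow w_e\big(1+\eta\chi_e(x^k)\langle g^k,x^k-p_e\rangle\big),\qquad p_e\leftarrow P_C\big[p_e-\eta\chi_e(x^k)g^k\big].$$

**Step 4.** Replace each agent, of order $n$ and weight $w$, by $2n+1$ children with the same order and point.

- One child keeps the affine functions and has weight $\big(1-\frac1{(k+1)^2}\big)w$.
- For each $j\le n$ and each sign, one child has $h_j$ replaced by $h_j\pm\frac1{6n}(\langle x^k,\cdot\rangle+1)$ and has weight $\frac{w}{2n(k+1)^2}$.

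**Step 5.** Increase $k$ by one and go to Step 1.

---

An iteration makes at most two calls to $f$, one for a convex program and one for a subgradient. It also makes at most two evaluations of $S$. Iteration counts below refer to completed iterations.

**Proposition 1.** *Algorithm 1 is well-defined. The weights are positive, and their sum never exceeds $2$.*

**Proof.** We argue by induction. By (A1), $\|g^k\|\le1$ and $|\langle g^k,x^k-p_e\rangle|\le1$. Since $\eta\le1/24$, the weights stay positive.

Step 3 changes the total weight by $\eta\langle g^k,b^k(x^k)\rangle\le\eta k^{-2}$, and Step 4 preserves it. The total is therefore at most
$$\sum_{k\ge1}\frac1{k(k+1)}+\eta\sum_{k\ge1}\frac1{k^2}<2.$$

It follows that $x-\frac12b^k(x)$ is a convex combination of $x$ and the points $p_e$. By Brouwer's theorem, this continuous map has a fixed point in the convex hull of the $p_e$. Thus Step 1 can be carried out. Step 2 is justified by Lemma 2. $\square$

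**Proposition 2.** *Let $U$ be a Minty cell with point $q$. If iteration $k$ is completed and $x^k\in U^+$, then*
$$\langle g^k,x^k-q\rangle\ge\gamma.$$

**Proof.** Case (a). We have $G(x^k)>\varepsilon$ and $\|z^k-x^k\|\le\tau$. By (C2), $f(z^k,y^k)\le-\varepsilon/2$. Convexity gives
$$0=f(z^k,z^k)\le(1-\tau)f(z^k,x^k)+\tau f(z^k,y^k),$$
so $f(z^k,x^k)\ge\tau\varepsilon/2=2\gamma$. By the subgradient inequality and Equation (4),
$$\langle g^k,x^k-q\rangle\ge f(z^k,x^k)-f(z^k,q)\ge\gamma.$$

Case (b). Since $I-S$ is monotone and vanishes at $q$, we have $\langle g^k,z^k-q\rangle\ge0$. Therefore
$$\langle g^k,x^k-q\rangle\ge\tau\langle z^k-Sz^k,x^k-Sx^k\rangle\ge\tau\big(1-(1+L)\tau\big)\|x^k-Sx^k\|^2\ge2\gamma.\qquad\square$$

The next estimate is the central one. It holds for all Minty cells at once, although the algorithm knows none of them.

**Proposition 3.** *Suppose that $T\ge1$ iterations are completed. For every Minty cell $U$ of type $(m,n)$,*
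$$\#\{k\le T:x^k\in U\}\le\gamma^{-2}\big(19n+1116\,mn^2\ln(T+2)\big). \tag{5}$$

**Proof.** The claim is trivial if $n>T$, so let $n\le T$. Put $\ell_j=0$ for $m<j\le n$. We follow one line of descendants of the agent added at iteration $n$.

*Choice of the descendants.* Call an iteration $k\ge n$ *faulty* if the current agent has
$$|h_j(x^k)-\ell_j(x^k)|>\frac1{3n}$$
for some $j$. In that case, pick such a $j$ and follow the child that changes $h_j$ with the sign opposite to this error. At all other iterations, follow the unchanged child.

Identify $h_j-\ell_j$ with a vector $\theta_j\in H\times\mathbb R$, and put $\hat x=(x^k,1)$, so that $\|\hat x\|^2\le2$. A faulty iteration lowers $\|\theta_j\|^2$ by
$$\frac{|\langle\theta_j,\hat x\rangle|}{3n}-\frac{\|\hat x\|^2}{36n^2}\ge\frac1{9n^2}-\frac1{18n^2}=\frac1{18n^2}.$$
Initially $\sum_j\|\theta_j\|^2\le2m$. Hence the number $B$ of faulty iterations satisfies
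$$B\le36mn^2. \tag{6}$$

Let $\chi$ be the activity of the current agent at $x^k$. It equals $1$ when $\max_jh_j(x^k)\le\frac1{3n}$, and it is positive only when $\max_jh_j(x^k)<\frac2{3n}$. At an iteration that is not faulty, we therefore have
$$x^k\in U\ \Longrightarrow\ \chi=1,\qquad\qquad\chi>0\ \Longrightarrow\ x^k\in U^+. \tag{7}$$

*A potential.* Let $w$ and $p$ be the weight and point of the current agent, and let $q$ be the point of the cell. Define
$$\Psi=\ln w-\tfrac12\|p-q\|^2.$$
We use $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, together with the nonexpansiveness of $P_C$. Step 3 then changes $\Psi$ by at least
$$\big(\eta\chi\langle g^k,x^k-p\rangle-\eta^2\chi^2\big)+\big(\eta\chi\langle g^k,p-q\rangle-\tfrac12\eta^2\chi^2\big)=\eta\chi\langle g^k,x^k-q\rangle-\tfrac32\eta^2\chi^2.$$
This quantity is always at least $-1$. If the iteration is not faulty, then by Equation (7) and Proposition 2 it is at least
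$$\chi\big(\eta\gamma-\tfrac32\eta^2\big)=\chi\gamma^2/6.$$

Step 4 lowers $\Psi$ by at most $\ln(2n(T+1)^2)$ at a faulty iteration. Over all other iterations together it lowers $\Psi$ by at most $\ln2$, because $\prod_{k\ge1}(1-(k+1)^{-2})=\frac12$.

*Counting.* Initially $\Psi\ge-\ln(n(n+1))-\frac12$, and $\Psi\le\ln2$ always holds by Proposition 1. Let $V$ count the iterations $k\in[n,T]$ that are not faulty and have $x^k\in U$. Each of them has $\chi=1$, so
$$\frac{\gamma^2}6V\le\ln(n(n+1))+\frac12+2\ln2+B\big(1+\ln(2n(T+1)^2)\big)\le3n+5B\ln(T+2).$$
The left side of Equation (5) is at most $n+B+V\le\gamma^{-2}\big(19n+31B\ln(T+2)\big)$. Equation (6) completes the proof. $\square$

**Theorem 1.** *Assume (A1)–(A3), (C1) and (C2). Suppose that $C$ is covered by finitely many Minty cells of total size $R$, and put $a=1116R/\gamma^2$. Then Algorithm 1 stops after at most $2a\ln a$ iterations. Its output $x$ satisfies $G(x)\le\varepsilon$ and $\|x-Sx\|^2\le\varepsilon$.*

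**Proof.** If $T\ge1$ iterations are completed, summing Equation (5) over the cover gives $T\le a\ln(T+2)$. Apply Lemma 4. $\square$

**Remark 1.** Suppose, as in [2], that $f$ is pseudomonotone and that a common solution exists. Then $C$ is itself a Minty cell of type $(0,1)$, and Equation (5) gives at most $19/\gamma^2$ iterations.

**Remark 2.** Let $S=I$, and suppose that $f$ is jointly sequentially weakly continuous, as is also assumed in [2]. Then a finite cover exists without any monotonicity, so the algorithm stops.

**Proof.** By the Eberlein–Šmulian theorem, $f$ is weakly continuous on the weakly compact set $C\times C$. Hence $G$ is weakly continuous. For $\bar x\in C$, choose a weak neighborhood $W$ of $\bar x$ in $C$ as follows.

- If $G(\bar x)<\varepsilon$, require $G<\varepsilon$ on $W$.
- Otherwise, take $q$ with $f(\bar x,q)\le-\varepsilon$, and require $f(\cdot,q)<-\varepsilon/2$ on $W$.

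By (C2), every cell with $U^+\subset W$ is a Minty cell. For suitable $a_j$ of norm at most $\frac12$ and large $n$, the functions $\pm\langle a_j,\cdot-\bar x\rangle-1/n$ define such a cell, which is a weak neighborhood of $\bar x$. Weak compactness gives a finite cover. $\square$

Under Equation (3), there is a small cover whose size does not depend on $\dim H$.

**Theorem 2.** *Assume (A1) and (A2), and let $f$ be $1$-Lipschitz in its first variable. Suppose that Equation (3) holds with $\lambda\ge1$ and $\|K\|\le1$. Given $\varepsilon\in(0,1]$, run Algorithm 1 with $S=I$ and $\tau=\varepsilon/(64\lambda)$. If $\|K(I-P)\|\le\tau$ for some orthogonal projection $P$ of rank $d$, then the algorithm returns an $\varepsilon$-solution after at most*
$$(c\lambda/\varepsilon)^{d+7}$$
*iterations. In particular, one may take $d=\operatorname{rank}K$ if this is finite. For compact $K$, one may take $d$ to be the number of singular values exceeding $\tau$.*

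**Proof.** Conditions (C1) and (C2) hold, and $\gamma=16\lambda\tau^2$.

We first show that every cell with $\operatorname{diam}P(U^+)\le\tau$ is a Minty cell. Let $Z$ be the set of points of $C$ within distance $\tau$ of a point of $U^+$. This set is convex. For $z,z'\in Z$,
$$\|K(z-z')\|\le\|P(z-z')\|+\tau\|z-z'\|\le4\tau.$$
Given $z_1,\dots,z_r\in Z$, Lemma 1 provides $q$ in their convex hull with $f(q,z_i)\ge0$ for all $i$. Since $q\in Z$, Equation (3) yields
$$f(z_i,q)\le16\lambda\tau^2=\gamma.$$
Thus the weakly compact sets $\{q\in C:f(z,q)\le\gamma\}$, $z\in Z$, have the finite intersection property. A common point of these sets satisfies Equation (4).

If $d=0$, the single cell $C$ gives $R=1$. Let $d\ge1$, and put
$$n_0=\lceil3\sqrt d/\tau\rceil,\qquad n=n_0+2d\le4d/\tau.$$
Identify the range of $P$ isometrically with $\mathbb R^d$. Divide $[-1,1]^d$ into cubes of side $1/n_0$, and keep those that meet the unit ball. Their preimages in $C$ are cells of type $(2d,n)$ that cover $C$. Each satisfies
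$$\operatorname{diam}P(U^+)\le3\sqrt d/n_0\le\tau,$$
and so is a Minty cell.

The retained cubes lie in the ball of radius $1+\sqrt d/n_0$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Their number is therefore at most
$$(2\pi e/d)^{d/2}(n_0+\sqrt d)^d\le\big(\sqrt{2\pi e}\,(3/\tau+2)\big)^d\le(13/\tau)^d.$$
Consequently,
$$R\le48d^3\tau^{-2}(13/\tau)^d.$$

Since $\gamma\ge\tau^2$, for every $d\ge0$ Theorem 1 bounds the number of iterations by
$$c(d+1)^4\tau^{-6}(13/\tau)^d\ln(1/\tau).$$
After enlarging $c$, this is at most $(c/\tau)^{d+7}$. $\square$

The next theorem shows that knowledge of $K$ could improve the exponent by at most an additive constant.

**Theorem 3.** *Let $d\ge2$, $H=\mathbb R^d$, $K=I$ and $\lambda=1$. There is a set $C$ satisfying (A1) with the following property. For all sufficiently small $\varepsilon$, a method that finds an $\varepsilon$-solution for every $f$ as in Theorem 2 makes at least $c_d\varepsilon^{-(d-1)}$ calls on some such $f$.*

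**Proof.** Let $\Phi$ be as in Lemma 3, and let $\Pi$ be the projection onto $[0,1]^d$. Put
$$D=[-1,2]^d,\qquad E(t)=t-\Phi(\Pi t).$$
Then $E$ is $(1+L_d)$-Lipschitz. Since $\Pi$ is nonexpansive, $\|\Pi t-\Phi(\Pi t)\|\le\|E(t)\|$. We claim that
$$\max_{u\in D}\langle E(t'),t-u\rangle\ge\tfrac12\|E(t')\|\quad\text{if }t\in D,\ \|t-t'\|_\infty\le\tfrac12. \tag{8}$$
If $E_j(t')>0$, then $t'_j>0$, and we choose $u_j=-1$. If $E_j(t')<0$, then $t'_j<1$, and we choose $u_j=2$. Each coordinate contributes at least $\frac12|E_j(t')|$, which proves the claim.

Consider the variational inequality for $E$ on $D$. After scaling the set and the operator by constants depending only on $d$, it satisfies the hypotheses of Theorem 2. A call needs one evaluation of $\Phi$. By Equation (8) with $t'=t$, an $\varepsilon$-solution yields a point whose fixed point residual for $\Phi$ is at most a constant multiple of $\varepsilon$, the constant depending only on $d$. Lemma 3 gives the bound. $\square$

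We next explain why Theorem 2 concerns approximate solutions instead of convergent iterates. An *iterative method* produces at each step one query point and one iterate, both determined by the previous answers. This includes schemes with any finite number of calls per iteration, since an iterate may be repeated.

**Theorem 4.** *Let $H=\mathbb R\oplus H_0$ with $H_0$ infinite-dimensional. Let $C=[-1,1]\times B_0$, where $B_0$ is the closed unit ball of $H_0$. For every iterative method there is an affine operator $A:H\to H$ with compact linear part such that $f(x,x')=\langle Ax,x'-x\rangle$ has the following properties:*

*(i) $f$ is jointly sequentially weakly continuous, and $EP(f,C)\ne\emptyset$;*

*(ii) $f(x,x')+f(x',x)\le\|K(x-x')\|^2$ for some $K$ of rank one with $\|K\|\le1$;*

*(iii) the iterates do not converge weakly to a point of $EP(f,C)$.*

**Proof.** We construct
$$A(s,y)=\big(\langle\kappa,y\rangle,\ M(y-y^*)\big),$$
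where $\|\kappa\|,\|y^*\|\le1$ and $M$ is compact, self-adjoint and positive semidefinite. The weak continuity in (i) follows from compactness. If $x-x'=(s,y)$, then
$$f(x,x')+f(x',x)\le-s\langle\kappa,y\rangle\le\tfrac14(s-\langle\kappa,y\rangle)^2,$$
which gives (ii).

We choose the data while answering the queries, in the manner of a resisting oracle [24]. The construction produces orthonormal vectors $e_n\in H_0$, numbers $\rho_n>0$ and $\kappa_n$, and unit vectors $v_n$. Write
$$W_n=\operatorname{span}\{e_1,\dots,e_n\},\qquad y_n=\sum_{l\le n}\rho_le_l,\qquad\alpha_n=\sum_{l\le n}\kappa_l\rho_l.$$
Start with any unit vector $v_1=e_1$ and with $\rho_1=\kappa_1=\frac14$.

At step $i\ge1$, let $(s_i,u_i)$ be the query, and let $\sigma_i$ be the first coordinate of the iterate. Choose $e_{i+1}$ orthogonal to $W_i$ and to $u_1,\dots,u_i$.

- If $\sigma_i\operatorname{sign}\alpha_i\le-\frac12$, make a *flip*: put $\rho_{i+1}=(5|\alpha_i|/4)^{1/2}$ and $\kappa_{i+1}=-\rho_{i+1}\operatorname{sign}\alpha_i$. Then $\alpha_{i+1}=-\alpha_i/4$.
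- Otherwise, put $\rho_{i+1}=2^{-i-1}$ and $\kappa_{i+1}=0$.

Now let $n=i+1$. For $j\le n-2$, the vector $P_{W_n}u_j-y_n$ has coordinates $-\rho_{n-1}$ and $-\rho_n$ along $e_{n-1}$ and $e_n$. Hence $e_n$ is not in the span of these vectors. We can therefore choose a unit vector $v_n\in W_n$ with
$$\langle v_n,e_n\rangle\ne0,\qquad\langle v_n,u_j-y_n\rangle=0\quad(j\le n-2). \tag{9}$$
Answer query $i$ by
$$\Big(\sum_{l\le i}\kappa_l\langle e_l,u_i\rangle,\ \sum_{l\le i+1}2^{-l}\langle v_l,u_i-y_l\rangle v_l\Big).$$

The choices above give
$$\sum_n\kappa_n^2\le\sum_n\rho_n^2\le\tfrac1{16}+\tfrac5{48}+\tfrac1{12}<1.$$
Define
$$\kappa=\sum_n\kappa_ne_n,\qquad y^*=\sum_n\rho_ne_n,\qquad M=\sum_n2^{-n}\langle v_n,\cdot\rangle v_n.$$
We have $\langle v_n,y^*\rangle=\langle v_n,y_n\rangle$, and $e_l\perp u_i$ for $l>i$. By Equation (9), every answer is the true value of $A$.

A point $(s,y)\in C$ is a solution exactly when $y$ minimizes $\langle M(y-y^*),y-y^*\rangle$ over $B_0$ and $s$ minimizes $s\langle\kappa,y\rangle$ over $[-1,1]$. In particular, solutions exist. At a solution, $y-y^*$ is orthogonal to every $v_n$. Since $v_1,\dots,v_n$ span $W_n$, it follows that $\langle\kappa,y\rangle=\lim_n\alpha_n$.

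Case 1. There are finitely many flips. Then $\alpha_n$ is eventually a constant $\alpha\ne0$, and every solution has $s\operatorname{sign}\alpha=-1$. However, $\sigma_i\operatorname{sign}\alpha>-\frac12$ for all large $i$.

Case 2. There are infinitely many flips. Then each of $\sigma_i\le-\frac12$ and $\sigma_i\ge\frac12$ occurs infinitely often.

In both cases (iii) holds. $\square$

## 4. Applications

Consider the variational inequality of finding $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. We allow a larger failure of monotonicity than before:
$$\langle Ax-Ay,x-y\rangle\ge-\|K(x-y)\|\,\|x-y\|,\quad\forall x,y\in C, \tag{10}$$
where $\|K\|\le1$ and $\operatorname{rank}K\le d$. This holds in two natural situations.

- *Aggregative problems.* Let $Ax=F(x,Kx)$, where $F$ is monotone in its first argument and $1$-Lipschitz in its second. The problem is monotone once $d$ aggregate quantities are frozen, and no sign condition restricts the feedback through them. Equation (10) follows by inserting $F(y,Kx)$.
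- *Monotonicity along a subspace.* Let $A$ be $\frac12$-Lipschitz on $H$ and monotone on every translate of a closed subspace of codimension $d$. Take $K$ to be the projection onto its orthogonal complement. Equation (10) follows by comparing $x$ with $y+K(x-y)$.

**Theorem 5.** *Consider the variational inequalities for which $C$ satisfies (A1) and $A:C\to H$ is $1$-Lipschitz, is bounded in norm by $1$, and satisfies Equation (10).*

*(i) For $\varepsilon\in(0,1]$, a method that knows neither $K$ nor $d$ finds an $\varepsilon$-solution with at most $(c/\varepsilon)^{2d+14}$ evaluations of $A$.*

*(ii) For fixed $d\ge2$ and sufficiently small $\varepsilon$, every method needs at least $c_d\varepsilon^{-(2d-2)}$ evaluations on some such problem. This holds even if $K$ is known and $H=\mathbb R^{3d}$.*

**Proof.** (i) Put $f(x,y)=\frac13\langle Ax+\frac\varepsilon2x,y-x\rangle$. This bifunction is $1$-Lipschitz in each variable, and
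$$f(x,y)+f(y,x)\le\tfrac13\Big(\|K(x-y)\|\,\|x-y\|-\tfrac\varepsilon2\|x-y\|^2\Big)\le\tfrac1\varepsilon\|K(x-y)\|^2.$$
Apply Theorem 2 with $\lambda=1/\varepsilon$ and accuracy $\varepsilon/6$. By (A1), the output is an $\varepsilon$-solution for $A$.

(ii) We use $\Phi$, $D$ and $E$ from the proof of Theorem 3. The idea is to let additional variables record $t$ at a finer scale. Let
$$C_0=D\times\{w\in\mathbb C^d:|w_j|\le1\text{ for all }j\}\subset\mathbb R^{3d}.$$
For $0<\rho\le\frac14$, put
$$h(t)=(e^{\mathrm it_j/\rho})_{j\le d},\qquad\zeta(t,w)=\max\{0,\ 1-2\|w-h(t)\|\}.$$
On the open set $O=\{\|w-h(t)\|<\frac34\}$, define
$$t'_j=t_j+\rho\operatorname{Arg}\big(w_je^{-\mathrm it_j/\rho}\big).$$
Then $\|t'-t\|_\infty\le\rho\pi/2\le\frac12$. Moreover, $t'_j/\rho$ is a continuous argument of $w_j$, and $|w_j|>\frac14$. Locally on $O$, the point $t'$ therefore depends only on $w$ and is $4\rho$-Lipschitz.

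Let $E_\rho$ be the projection of $E/\rho$ onto the ball of radius $\rho$ about the origin. Define
$$A(t,w)=\big(\zeta(t,w)E_\rho(t'),\ \rho(w-h(t))\big),$$
with first component zero outside $O$.

On $O$, the first component has local Lipschitz constant at most $4(1+L_d)+2(1+\rho)$. It vanishes wherever $\|w-h(t)\|>\frac12$. The second component is $(1+\rho)$-Lipschitz. Hence $A$ is bounded and Lipschitz on the convex set $C_0$, with a constant $\Lambda_d$ that does not depend on $\rho$.

For two points with difference $\Delta=(\Delta_t,\Delta_w)$, the difference $\Delta A$ of their images satisfies
$$\langle\Delta A,\Delta\rangle\ge-\Lambda_d\|\Delta\|\,\|\Delta_t\|+\rho\|\Delta_w\|^2-\|\Delta_t\|\,\|\Delta_w\|\ge-(\Lambda_d+1)\|\Delta_t\|\,\|\Delta\|.$$
After scaling by constants depending only on $d$, the problem thus belongs to the class, with $K(t,w)=(t,0)$.

Suppose that $(t,w)$ has gap at most $\rho/16$ before scaling. Testing with the point $(t,h(t))$ gives $\|w-h(t)\|\le\frac14$, so $\zeta\ge\frac12$. Since $E_\rho(t')$ is a positive multiple of $E(t')$, Equation (8) gives $\|E_\rho(t')\|\le\rho/4$. The projection is therefore inactive, and
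$$\|E(t')\|\le\rho^2/4.$$
An evaluation of $A$ needs at most one evaluation of $\Phi$. Apply Lemma 3 with $\alpha=\rho^2/4$ and $\rho$ proportional to $\varepsilon$. $\square$

We return to pseudocontractive operators. Here the mere existence of a common solution is no longer enough.

**Remark 3.** In the space of Theorem 4, take
$$C=[0,1]\times B_0,\qquad S(s,y)=(1,y),\qquad A(s,y)=(1-\langle\kappa,y\rangle,0),\quad\|\kappa\|=1.$$
As in that theorem, Equation (3) holds with rank one, and $(1,\kappa)$ is a common solution. Given a method with a fixed finite budget, answer every call by $(1,0)$. Then choose $\kappa$ orthogonal to the second components of all queries and of the output $x=(s,y)$. We obtain $G(x)=s$ and $\|x-Sx\|=1-s$, so one of these is at least $\frac12$.

The equilibrium problem *over* $\operatorname{Fix}(S)$, however, still has a dimension-free bound.

**Corollary 1.** *Assume (A1)–(A3), and let $f$ be $1$-Lipschitz in its first variable. Suppose that*
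$$f(x,y)+f(y,x)\le\|K(x-y)\|^2,\quad\forall x,y\in C,$$
*for an unknown $K$ with $\|K\|\le1$ and $\operatorname{rank}K\le d$. For $\varepsilon\in(0,1]$, at most $(c(1+L)/\varepsilon^2)^{d+7}$ calls to $f$ and evaluations of $S$ suffice to find $x\in C$ with*
$$\|x-Sx\|\le\varepsilon,\qquad f(x,p)\ge-\varepsilon,\quad\forall p\in\operatorname{Fix}(S).$$

**Proof.** Put
$$\tilde f(x,y)=f(x,y)+\tfrac2\varepsilon\langle x-Sx,y-x\rangle,\qquad\Lambda=(2L+5)/\varepsilon.$$
Since $I-S$ is monotone, $\tilde f/\Lambda$ satisfies the hypotheses of Theorem 2 with $\lambda=1$. Using accuracy $\varepsilon/\Lambda$, we obtain within the stated budget a point $x$ with $\tilde f(x,\cdot)\ge-\varepsilon$ on $C$.

For $p\in\operatorname{Fix}(S)$ we have $\langle x-Sx,p-x\rangle\le0$, so $f(x,p)\ge-\varepsilon$. Taking $y=Sx$ and $r=\|x-Sx\|$ gives $2r^2/\varepsilon\le\varepsilon+r$, and hence $r\le\varepsilon$. $\square$

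## 5. Conclusions

For Lipschitz problems on bounded sets, the question of [2] has different answers for convergence and for complexity. In infinite dimensions, one unknown nonmonotone direction rules out every deterministic convergent method. Approximate solutions, on the other hand, can be found with a dimension-free number of calls when there are $d$ such directions. The exponent is $d+O(1)$ under Equation (3) and $2d+O(1)$ under Equation (10), whether or not the directions are known.

Two questions remain open. Can the running time also be made polynomial in $1/\varepsilon$ and $\dim H$ for fixed $d$? Does an analogue of Theorem 5(i) hold for operators that are only pseudomonotone along an unknown subspace?
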